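# A Short Proof of the Convergence Rate of the Crammer–Singer Fixed-Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer and Singer (2001) train multiclass support vector machines by repeatedly solving a small quadratic program with a scalar fixed-point iteration. Their main theorem states that, with $k$ classes, every step of this iteration multiplies the error by at most $1-1/k$. The published proof sorts the data, locates the iterate and the fixed point in the sorted list, and distinguishes three cases. In this paper we prove the theorem in a few lines, with no sorting and no cases. Up to a constant, the iteration averages $k$ nonexpansive functions, and one of them is constant on the region that the algorithm visits. The same argument gives the exact asymptotic rate under the standard initialization and corrects a reversed inequality in the published proof.

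**Keywords:** Multiclass SVM, fixed-point iteration, projection onto the simplex

## 1. Introduction

Large support vector machines are usually trained by optimizing a few dual variables at a time. In the multiclass machine of Crammer and Singer (2001), these are the $k$ variables attached to one training example. The solution of the resulting reduced problem is determined by a single threshold, which their algorithm approximates by a fixed-point iteration. The guarantee for this inner loop is their Theorem 2, which bounds the ratio of successive errors by $1-1/k$.

In this paper we give a direct proof of that theorem. The original argument works out which affine piece of the iteration applies at the current point and which applies at the fixed point, and then compares the two pieces. We instead subtract the two values term by term. One of the $k$ terms cancels, and each of the others contributes at most a fraction $1/k$ of the current error.

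Section 2 sets up the reduced problem and the iteration. For completeness, Section 3 shows that a fixed point yields the optimal solution. Section 4 contains the proof of the main theorem, which does not depend on Section 3. In Section 5 we examine the role of the initial value and show that the bound is tight, and in Section 6 we conclude. The step of the original proof that needs correction is discussed in Appendix A.

**Related work** The closest work is the original analysis of Crammer and Singer (2001), which is the only earlier proof of the rate that we know of. The reduced problem is equivalent to Euclidean projection onto the simplex (see Blondel et al., 2014), for which many exact algorithms exist (for instance Michelot, 1986, Duchi et al., 2008). Chen and Ye (2011) and Wang and Carreira-Perpiñán (2013) give elementary correctness proofs for sorting-based projection, but do not treat the fixed-point iteration. Our proof in Section 3 is the classical Lagrangian sufficiency argument (Everett, 1963) and is not new.

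The tool used in Section 4, that taking a maximum with a constant does not increase distances, is standard in optimal stopping. It is the usual route to a contraction in the job search model of McCall (1970), where the factor comes from discounting (see Sargent and Stachurski, 2024, Chapter 1). The idea that a positive probability of stopping can play the role of a discount is also classical (Shapley, 1953). Our contribution is the observation that these ideas replace the whole case analysis of Crammer and Singer. No result from the works above is assumed in the proofs.

## 2. Preliminaries

Let $\bar D=(D_1,\ldots,D_k)$ be a real vector. We name the classes so that $D_1=\max_r D_r$. The other coordinates may be in any order, and ties are allowed. The reduced problem (Eq. (34) of Crammer and Singer, 2001) is

$$
\min_{\bar\nu}\ \|\bar\nu\|^2 \qquad \text{subject to:}\quad \forall r\ \ \nu_r\le D_r \quad\text{and}\quad \sum_{r=1}^k \nu_r=\sum_{r=1}^k D_r-1 . \tag{1}
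$$

Given an initial value $\theta_1$, the fixed-point algorithm computes $\theta_{l+1}=F(\theta_l)$, where

$$
F(\theta)=\frac1k\sum_{r=1}^k\max\{\theta,D_r\}-\frac1k . \tag{2}
$$

For any real $c$, the function $\theta\mapsto\max\{\theta,c\}$ is continuous, with slope $0$ to the left of $c$ and slope $1$ to its right. It is therefore nondecreasing, and for all real $a$ and $b$,

$$
\bigl|\max\{a,c\}-\max\{b,c\}\bigr|\le|a-b| . \tag{3}
$$

## 3. Characterizing the solution of the reduced problem

We first recall why the algorithm looks for a fixed point of $F$. Subtracting $\theta$ from both sides of Eq. (2) shows that $F(\theta)=\theta$ if and only if

$$
\sum_{r=1}^k\max\{D_r-\theta,0\}=1 . \tag{4}
$$

The left-hand side is continuous, decreases strictly from $+\infty$ to $0$ on $(-\infty,D_1]$, and vanishes afterwards. Hence $F$ has exactly one fixed point, which we denote by $\theta^*$.

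**Theorem 1** *The vector $\bar\nu^*$ with coordinates $\nu_r^*=\min\{\theta^*,D_r\}$ is the unique solution of Eq. (1).*

**Proof** Since $\nu_r^*=D_r-\max\{D_r-\theta^*,0\}$, Eq. (4) shows that $\bar\nu^*$ is feasible. All feasible vectors have the same coordinate sum, so on the feasible set $\|\bar\nu\|^2$ differs from $\sum_r(\nu_r-\theta^*)^2$ by a constant. Subject to $\nu_r\le D_r$, the $r$th term of this sum has the unique minimizer $\nu_r^*$. ■

## 4. Bounding the rate of convergence

We now prove the main theorem, Theorem 2 of Crammer and Singer (2001). The hypothesis and the constant are those of the original. We only clear the denominator, so that the statement also covers $\theta_l=\theta^*$.

**Theorem 2** *Suppose that $F(\theta^*)=\theta^*$ and that the iteration $\theta_{l+1}=F(\theta_l)$ starts from $\theta_1\le\max_r D_r$. Then for every $l\ge1$,*

$$
|\theta_{l+1}-\theta^*|\le\Bigl(1-\frac1k\Bigr)\,|\theta_l-\theta^*| .
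$$

**Proof** An average is at most its largest term, so $F(\theta)<\max\{\theta,D_1\}$ for every $\theta$. This gives $\theta^*<D_1$, because $F(\theta^*)=\theta^*$, and it gives $\theta_l\le D_1$ for all $l$ by induction. The term $r=1$ of Eq. (2) therefore equals $D_1$ at both $\theta_l$ and $\theta^*$, and cancels in $F(\theta_l)-F(\theta^*)$. By Eq. (3),

$$
|\theta_{l+1}-\theta^*|=\frac1k\,\Biggl|\sum_{r=2}^k\bigl(\max\{\theta_l,D_r\}-\max\{\theta^*,D_r\}\bigr)\Biggr|\le\frac{k-1}{k}\,|\theta_l-\theta^*| . \qquad ■
$$

## 5. Choosing the initial value

Some restriction on $\theta_1$ is needed in Theorem 2. For $\theta\ge D_1$ we have $F(\theta)=\theta-1/k$, so the ratio of the first two errors tends to $1$ as $\theta_1\to\infty$.

Crammer and Singer start their algorithm at $\theta_1=\frac1k\bigl(\sum_r D_r-1\bigr)$. By Eq. (2) this number is a lower bound on every value of $F$, and thus $\theta_1\le\theta^*$. From such a starting point, several terms may cancel.

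**Theorem 3** *Suppose that $\theta_1\le\theta^*$, and let $n\ge1$ be the number of indices $r$ with $D_r\ge\theta^*$. Then for every $l\ge1$,*

$$
0\le\theta^*-\theta_{l+1}\le\Bigl(1-\frac nk\Bigr)(\theta^*-\theta_l) ,
$$

*and the second inequality is an equality for all sufficiently large $l$.*

**Proof** Since $F$ is nondecreasing and fixes $\theta^*$, induction gives $\theta_l\le\theta^*$ for all $l$. The $n$ terms with $D_r\ge\theta^*$ therefore cancel in $F(\theta^*)-F(\theta_l)$, which leaves

$$
\theta^*-\theta_{l+1}=\frac1k\sum_{r\,:\,D_r<\theta^*}\bigl(\theta^*-\max\{\theta_l,D_r\}\bigr) .
$$

Each of the $k-n$ summands is at most $\theta^*-\theta_l$, with equality when $\theta_l\ge D_r$. This proves the bound, and hence $\theta_l\to\theta^*$. For large $l$ we thus have $\theta_l\ge D_r$ in every summand. ■

In particular, the constant in Theorem 2 cannot be lowered for any $k\ge2$. For $\bar D=(2,0,\ldots,0)$ we have $\theta^*=1$ and $n=1$. The initialization above gives $\theta_l=1-(1-1/k)^l$, so the bound is attained at every step.

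## 6. Summary

We proved the convergence theorem of Crammer and Singer from a single cancellation: up to $\max_r D_r$, at most $k-1$ of the $k$ terms of the iteration depend on $\theta$. Counting all the terms that cancel gives the exact asymptotic rate $1-n/k$ when the iteration starts below the fixed point.

## Appendix A. The case analysis in the original proof

Crammer and Singer sort the coordinates so that $D_1\ge\cdots\ge D_k$, put $D_{k+1}=-\infty$, and take indices $s$ and $u$ with $\theta^*\in(D_{s+1},D_s)$ and $\theta_l\in(D_{u+1},D_u)$. They treat the cases $u=s$ and $u>s$ explicitly and leave $u<s$ to analogy. For $u>s$, where $\theta_l<\theta^*$, they correctly obtain

$$
\theta_{l+1}\le\Bigl(1-\frac uk\Bigr)\theta_l+\frac uk\,\theta^* ,
$$

and infer that the ratio $(\theta^*-\theta_{l+1})/(\theta^*-\theta_l)$ is at most $1-u/k$. However, the displayed inequality says that the ratio is *at least* $1-u/k$, and the claimed upper bound can fail. Take $k=2$, $\bar D=(2,0)$ and $\theta_l=-1$. Then $\theta^*=1$, $s=1$, $u=2$ and $\theta_{l+1}=1/2$. The ratio is $1/4$, whereas $1-u/k=0$.

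The correct upper bound in this case is $1-s/k$, which is Theorem 3 with $n=s$, applied to the iteration started at $\theta_l$. The statement of their theorem is unaffected. The proof in Section 4 also covers the situation in which $\theta_l$ or $\theta^*$ equals some $D_r$, which the open intervals above leave out.
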